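\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sep}{\begin{center}\rule[0pt]{100pt}{1pt}\end{center}}
\begin{document}
\title{\textbf{On Draining A Firing Graph: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a grid of bits, some of which signal a latent factor. Gouedard's draining algorithm selects among them by rewarding and penalising the edges of a graph. Why is its probability of error exponentially small in the number of updates? We give a self-contained answer that rests on the derivative of $u^k(1-u)^{t-k}$ and quotes no concentration inequality. It proves both of Gouedard's theorems with explicit constants. One of his inequalities can in general be met only by parameters that drain nothing. We show this, and prove a replacement that holds for the parameters he intended.
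\end{abstract}

\section{Introduction}

We first recall the model and the algorithm of Gouedard \cite{G}. We then prove his main result, Theorems 3.1 and 3.2 of \cite{G}, which say that draining keeps the pure bits and removes the impure ones. We end with a small grid that marks the limit of the first theorem.

The only earlier proof we know is the one in \cite{G}. It decomposes Boolean polynomials, computes the moments of a score process and quotes a Chernoff inequality. It also has two gaps. It looks only at the final score, although an edge is removed the first time its weight is non-positive. And it multiplies the failure probabilities of different edges, although they depend on the same observations. The proof below closes the first gap at no extra cost. The second cannot be closed for the parameters chosen in \cite{G}, as Section 4 shows.

Our method is to compare the probability of each history of an edge with its probability for a fictitious bit lying exactly on the threshold. Comparing stopped histories in this way is due to Wald \cite{W}. Its use for tail bounds is the likelihood ratio method of Chen \cite{C}, and the encoding argument that Mulzer \cite[Section 3.4]{M} credits to discussions with Devroye, Lugosi and Morin. Differentiating in the bias of a coin is familiar from percolation \cite{R}. The exponent we obtain is Hoeffding's \cite{H}, and much more general boundary-crossing bounds are given in \cite{HR}. We claim no new concentration inequality, and we use none of these works as a black box. The contribution is the short route to the guarantees of draining. The notations are the following:

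\begin{itemize}
\item $\mathcal{G}$ the grid, a finite set of bits.
\item $f$ the target factor, active with probability $\pi\in(0,1)$.
\item $I\subset\mathcal{G}$ the pre-selected bits, possibly none, and $S\subset\mathcal{G}\setminus I$ the sampled bits.
\item $A_b$ the event that all bits of $I\cup\{b\}$ are active.
\item $\omega>0$ the purity threshold.
\item $N,T,p,q$ positive integers: initial weight, updates per edge, penalty and reward.
\end{itemize}

\section{Definitions And Properties}

\subsection{Statistical definitions}

An \emph{observation} consists of the states, $0$ or $1$, of $f$ and of all the bits. Observations are independent and have a common fixed law. This is the setting of the proofs in \cite{G}, where the increments of a score are i.i.d.\ by definition. Within one observation the dependence is arbitrary.

\subsection{Firing Graph}

Each bit of $S$ has an edge of initial weight $N$ into a common OR vertex. The output fires when this vertex fires and all bits of $I$ are active. This describes both graphs of \cite{G}, the single sampled one being the case $I=\emptyset$.

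\subsection{Evaluation of bits}

A bit $b\notin I$ is a \emph{candidate} if $\PP(A_b\mid f=1)>0$, and we assume that there is one. Its purity coefficient and its precision are
\[
\omega_b=\frac{\PP(A_b\mid f=0)}{\PP(A_b\mid f=1)},\qquad \phi_b=\PP(f=1\mid A_b)>0 .
\]
A candidate is \emph{pure} if $\omega_b<\omega$ and \emph{impure} if $\omega_b>\omega$.

The \emph{labels} of $b$ are the states of $f$ in the successive observations where $A_b$ occurs. If $k_t$ of the first $t$ labels are ones, the \emph{score} of $b$ is
\[
W_b(t)=N+(p+q)k_t-pt .
\]
In \cite{G}, $W_b(T)$ is written $s_{v,f}[N,T,p,q]$.

\subsection{Properties}

We need three identities, which are checked in Appendix A.

\underline{Precision}

For every candidate $b$,
\begin{equation}\label{precision}
\phi_b=\frac{\pi}{\pi+(1-\pi)\omega_b}.
\end{equation}

\underline{Law of the labels}

For a binary word $w$ with $t$ letters, $k$ of them ones, put $L_w(u)=u^k(1-u)^{t-k}$. Then
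\begin{equation}\label{law}
\PP(\text{the labels of $b$ begin with $w$})=L_w(\phi_b),
\end{equation}
and for $0<u<1$,
\begin{equation}\label{slope}
\frac{d}{du}\log L_w(u)=\frac{k-ut}{u(1-u)} .
\end{equation}

\section{Identification of Latent Factor}

\subsection{Sampling}

Sampling waits for an observation in which $f$ and all bits of $I$ are active. It picks each other active bit with probability $p_{\mathcal S}>0$, and starts again if nothing was picked. So $S$ is a non-empty set of candidates, independent of the later observations on which the labels are read. We write $J$ for the number of pure bits in $S$, and $s$ for a uniformly chosen element of $S$.

\subsection{Draining}

When the output fires, the edge of each active sampled bit gains $q$ if $f=1$ and loses $p$ if $f=0$. An edge is removed for good when its weight is at most $0$, and is frozen after $T$ updates. As in the proofs of \cite{G}, the algorithm runs until every edge is removed or frozen.

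While the edge of $b$ is present, $b$ alone is enough to fire the OR vertex. So the event ``$b$ is active and the output fires'' is exactly $A_b$, and the weight follows $W_b$ whatever the other edges do. The transmission delays of \cite{G} change nothing, since an edge that is present when a feedback arrives was present when the observation passed.

Call $b$ \emph{lost} if $W_b(t)\le0$ for some $t\le T$, and \emph{kept} otherwise. Its \emph{record} is the word formed by its labels up to the first such $t$, or up to $T$ if it is kept. The set of possible records depends only on $(N,T,p,q)$. Every infinite sequence of coin tosses begins with exactly one of them, so
\begin{equation}\label{total}
\sum_{\text{records }w}L_w(u)=1\qquad(0\le u\le1).
\end{equation}

\subsection{Analysis of the algorithm}

\subsubsection*{The statements to prove}

Let $E$ be the event that all sampled bits are lost, let $p_-=\PP(W_s(T)<0\mid s\text{ pure})$, and let
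\[
B=C\max\left(e^{-T(\delta_fc/\sigma)^2},\ e^{-T\delta_fc}\right).
\]
Here $\sigma^2$ is the variance of one increment of the score, and $C,c,\delta_f$ are positive constants that may depend on $\omega$, $|I|$ and $f$. The first exponential is read as $0$ if $\sigma=0$. Theorem 3.1 of \cite{G} asserts that some tuple $(\omega,N,T,p,q)$ satisfies
\[
\text{(a)}\quad \PP(E)\le\sum_{j\ge0}p_-^{\,j}\,\PP(J=j),\qquad\qquad\text{(b)}\quad p_-\le B .
\]
Theorem 3.2 of \cite{G} asserts that some sequence of tuples satisfies
\[
\text{(c)}\quad \PP(s\text{ impure and kept})\le B .
\]
This is the probability estimated in the proof given there. The wording also allows the reading $\PP(s\text{ impure}\mid s\text{ kept})\le B$, and we prove both.

\subsubsection*{Choice of the tuple}

Put
\[
\phi=\frac{\pi}{\pi+(1-\pi)\omega},\qquad r=\frac{p}{p+q}.
\]
Call a tuple \emph{tuned} if $r>\phi$ and $N=\lceil(p+q)(r-\phi)T\rceil$. This is the choice made in \cite{G}, with $N$ rounded up. Tuned tuples exist for all $\omega$ and $T$. Since the increments are integers, the rounding does not affect removal:
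\begin{equation}\label{removal}
W_b(t)\le0\iff k_t-rt\le-(r-\phi)T .
\end{equation}
Let $\Delta>0$ be the least of $r-\phi$ and the non-zero numbers $|\phi_b-\phi|$, and put
\[
\varepsilon=e^{-2T\Delta^2}.
\]
By (\ref{precision}), pure bits have $\phi_b\ge\phi+\Delta$ and impure bits have $\phi_b\le\phi-\Delta$.

\begin{theorem}\label{first}
Let $\omega$ be such that $m\ge1$ candidates are pure.
\begin{enumerate}
\item[(i)] For every tuned tuple, each pure bit is lost with probability at most $\varepsilon$. Moreover $p_-\le\varepsilon$ and
\begin{equation}\label{survival}
\PP(E)\le\PP(J=0)+\varepsilon\,\PP(J\ge1)\le\sum_{j\ge0}\big(\varepsilon^{1/m}\big)^j\,\PP(J=j).
\end{equation}
\item[(ii)] For all $T,p,q$, any $N>pT$ satisfies (a) and (b).
\end{enumerate}
\end{theorem}

\textbf{Proof.} Let $w$ be a lost record, with $t\le T$ letters and $k$ ones. By (\ref{removal}), for $\phi\le u\le r$,
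\[
k-ut=(k-rt)+(r-u)t\le-(r-\phi)T+(r-u)T=-(u-\phi)T .
\]
In particular $k\le\phi t$, so $L_w$ is non-increasing on $[\phi,1]$ by (\ref{slope}). Since $u(1-u)\le\frac14$, the derivative (\ref{slope}) is at most $-4T(u-\phi)$ on $[\phi,\phi+\Delta]$. Integrating gives, for pure $b$,
\[
L_w(\phi_b)\le L_w(\phi+\Delta)\le\varepsilon\,L_w(\phi).
\]
Summing over lost records with (\ref{law}) and (\ref{total}), we get $\PP(b\text{ lost})\le\varepsilon$.

This bound still holds given $S$ and $s$, which are independent of the labels. A bit with a negative final score is lost, so $p_-\le\varepsilon$. If $S$ contains a pure bit, then $E$ requires that bit to be lost. This gives the first inequality of (\ref{survival}), and $J\le m$ gives the second.

If $N>pT$, no score can reach $0$ in $T$ steps, so $\PP(E)=p_-=0$. Q.E.D.
\sep

\begin{theorem}\label{second}
For every tuned tuple, each impure bit is kept with probability at most $\varepsilon$, and $\PP(s\text{ impure and kept})\le\varepsilon$. If some candidate is pure, then $\gamma=\PP(s\text{ pure})$ is positive and $\PP(s\text{ impure}\mid s\text{ kept})\le\varepsilon/\gamma$.
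\end{theorem}

\textbf{Proof.} A kept record $w$ has $t=T$, and $k>\phi T$ by (\ref{removal}). So the derivative (\ref{slope}) is at least $4T(\phi-u)$ on $(0,\phi]$. For impure $b$, integrating from $\phi_b$ to $\phi$ gives
\[
L_w(\phi_b)\le e^{-2T(\phi-\phi_b)^2}L_w(\phi)\le\varepsilon\,L_w(\phi).
\]
Summing over kept records, we get $\PP(b\text{ kept})\le\varepsilon$. Averaging over $s$ gives $x=\PP(s\text{ impure and kept})\le\varepsilon$.

Every candidate has a positive chance of being sampled, so $\gamma>0$ if one is pure. By Theorem \ref{first}, $\PP(s\text{ kept})\ge x+\gamma(1-\varepsilon)$. Hence the conditional probability is at most $\varepsilon/(\varepsilon+\gamma(1-\varepsilon))\le\varepsilon/\gamma$. Q.E.D.
\sep

\subsubsection*{The constants}

We have $\varepsilon\le B$ for $C=1$, $\delta_f=\Delta$ and $c=2\Delta$. So (b) and (c) hold for every tuned tuple, and the conditional reading of (c) holds with $C=1/\gamma$. These constants do not depend on $T$. To make them depend only on $\omega$, $|I|$ and $f$, for the given model and sampling rule, fix $(p,q)$ in terms of $\phi$ and take the worst case over the finitely many sets $I$ of that size. Together with Theorem \ref{first}(ii), this proves both theorems of \cite{G} as stated.

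The same computation also gives a bound that improves with small variance, as the form of $B$ suggests. Put $d=|\phi_b-\phi|$ and $V=\phi_b(1-\phi_b)=\sigma^2/(p+q)^2$. Consider the event $W_b(T)<0$ if $b$ is pure, and the event that $b$ is kept if $b$ is impure. Each is a union of words of length $T$, with $k\le\phi T$ in the first case and $k>\phi T$ in the second. For $u$ strictly between $\phi$ and $\phi_b$, the number $k-uT$ has the sign of $\phi-u$ and modulus at least $T|u-\phi|$, while $u(1-u)\le V+d$. Integrating (\ref{slope}) and summing over these words bounds the probability of the event by
\[
\exp\left(-\frac{Td^2}{2(V+d)}\right)\le\max\left(e^{-Td^2/(4V)},\ e^{-Td/4}\right).
\]
This is at most $B$ for $C=1$, $c=1/(4(p+q))$ and any $0<\delta_f\le(p+q)d$.

\subsection{Limit of the generic case}

The tuples of Theorem \ref{first}(ii) settle the existence claim of \cite{G}, but they drain nothing. Section 4 shows that on some grids they are the only ones that satisfy (a). The useful general statement is therefore (\ref{survival}). It contains what (a) and (b) are meant to give together: for every tuned tuple, with $C=1$, $\delta_f=\Delta$ and $c=2\Delta/m$,
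\[
\PP(E)\le\sum_{j\ge0}B^j\,\PP(J=j).
\]

When $m=1$, inequality (a) itself holds along a sequence of tuned tuples. Take any of the infinitely many $T$ for which $\phi T$ has fractional part $\eta>0$. Take $q=1$, and $p$ so large that $r>\phi$, $(1-r)T<1-\eta$ and $(p+1)\eta\ge1$. If $b$ is lost at time $t$, then (\ref{removal}) gives
\[
k_T\le k_t+T-t\le\phi T+(1-r)T<\lfloor\phi T\rfloor+1 .
\]
Hence $k_T\le\phi T-\eta$ and $W_b(T)=\lceil(p+1)(k_T-\phi T)\rceil<0$. So the unique pure bit is lost with probability exactly $p_-$, and (a) follows. Increasing $p$ does not decrease $\Delta$, so (b) and (c) hold along this sequence with constants independent of $T$.

\section{Case of twin bits}

\subsection{Statistical modelling}

Let $f$ and $f'$ be independent factors, each active with probability $\frac12$. The grid has $m\ge2$ bits, each active exactly when $f$ or $f'$ is. Take $I=\emptyset$ and $p_{\mathcal S}=1$. Then $S=\mathcal{G}$, and every bit has $\omega_b=\frac12$ and $\phi_b=\frac23$. The number $p_-$ is defined only when $\omega>\frac12$, and then $J=m$.

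\subsection{Identification of factors}

\begin{theorem}
On this grid, a tuple with $\omega>\frac12$ satisfies (a) if and only if $N>pT$. In particular no such tuple that is tuned satisfies (a).
\end{theorem}

\textbf{Proof.} The case $N>pT$ is Theorem \ref{first}(ii). Let $N\le pT$, as holds for tuned tuples. All bits have the same labels, so $\PP(E)$ equals the probability $\ell$ that a given bit is lost, and $\ell\ge p_-$. A run of $T$ zeros loses the bit and a run of $T$ ones keeps it, so $0<\ell<1$. Thus $\PP(E)=\ell>\ell^m\ge p_-^m$. Q.E.D.
\sep

Since $\ell$ does not depend on $m$, a bound $\PP(E)\le\sum_j\beta^j\,\PP(J=j)$ requires $\beta\ge\ell^{1/m}$. So the dependence on $m$ in the last member of (\ref{survival}) cannot be removed.

\section{Discussion}

Both guarantees come from one comparison. A record that leads to the wrong decision is at least $1/\varepsilon$ times as likely for a bit on the threshold as for the actual bit, and the probabilities of the records add up to $1$. This replaces the polynomial calculus, the moment computations and the Chernoff inequality of \cite{G}. Records of different lengths are treated alike, so early removal needs no maximal inequality.

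The bounds hold edge by edge and assume no independence between bits. If no candidate has $\omega_b=\omega$, a union bound shows that tuned draining returns exactly the pure bits of $S$ with probability at least $1-|\mathcal{G}|e^{-2T\Delta^2}$.

\appendix
\section{Properties}

\underline{Precision}

\textbf{Proof.} By Bayes' rule,
\[
\phi_b=\frac{\pi\,\PP(A_b\mid f=1)}{\pi\,\PP(A_b\mid f=1)+(1-\pi)\,\PP(A_b\mid f=0)} .
\]
Dividing numerator and denominator by $\PP(A_b\mid f=1)$ gives (\ref{precision}).
\sep

\underline{Law of the labels}

\textbf{Proof.} Let $\alpha=\PP(A_b)>0$. Prescribe the word $w$ and, for each $i\le t$, the number $g_i$ of observations without $A_b$ that immediately precede the $i$-th label. By independence, this event has probability $L_w(\phi_b)\prod_{i\le t}\alpha(1-\alpha)^{g_i}$. Summing over all $g_i\ge0$ gives (\ref{law}). Finally, the derivative of $k\log u+(t-k)\log(1-u)$ is $k/u-(t-k)/(1-u)$, which is (\ref{slope}).
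\sep

\end{document}
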